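# An $n^{3/5-o(1)}$ Lower Bound, at Every Fixed Order, for Large-Step Interior Point Algorithms with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao's large-step algorithm for monotone linear complementarity problems moves along a Taylor polynomial of degree $\nu$ and minimizes a distance to the central trajectory, within a neighborhood of radius $R$. If $R=\beta\sqrt n$ and a safeguard keeps the complementarity products balanced, the exponent of $n$ in its iteration bound tends to $1/2$ as $\nu$ grows. We prove that this fails without the safeguard. For every fixed order, the algorithm can need $n^{3/5}/\ln^9 n$ iterations to halve the gap, starting on the central trajectory. The same holds for large-step algorithms that minimize the logarithmic barrier along the polynomial, or that go a fixed fraction of the way to the boundary. For $R\ge\beta\sqrt n$, we also improve the unconditional bound for Zhao's algorithm from $O(R^2)$ to $O(R^{3/2+1/(2\nu)})$ iterations per halving. Allowing noncentral starts, we prove lower bounds $\Omega(R^2/\ln R)$ for $\nu=1$ and $R\le\exp(n/20)$, and $\Omega(R^{1/(2\nu)})$ for every fixed $\nu$.

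**Key Words:** Interior point algorithm, High-order method, Line search, Lower bound, Linear complementarity problem.

**AMS subject classifications:** 90C33, 90C51, 90C60.

## 1. Introduction

The classical iteration bound is of order $n$ for large-step primal-dual algorithms and of order $\sqrt n$ for short-step ones, apart from a logarithmic factor. Replacing the Newton direction by a truncated power series reduces such bounds; see Monteiro, Adler and Resende [8], Zhang and Zhang [13], Hung and Ye [5] and Zhao [14]. In [5] and [14] the exponent tends to $1/2$ with the order, provided every complementarity product is kept above a constant multiple of the target. We ask whether high order has the same effect when the step is left to a line search.

For an interior point $z=(x,s)$ and a target $\mu>0$, put
$$\delta(z,\mu)=\|(xs/\mu)^{1/2}-(xs/\mu)^{-1/2}\|_2,\qquad \zeta(z,\mu)=\|(xs/\mu)^{-1/2}\|_\infty .$$
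The distance $\delta$ is due to Jansen, Roos, Terlaky and Vial [6]. The first algorithm of [14], which we call *Zhao's algorithm*, minimizes $\delta$ along a Taylor polynomial of degree $\nu$ and then lowers $\mu$ until $\delta=R$. For $R=\beta n^\tau$ with $\tau\ge1/2$, the bound proved there is, apart from the logarithmic factor,
$$O\big(\min\{\zeta_u^{(\nu+2)/\nu}R,\ \zeta_u^{(\nu-1)/\nu}R^{1+1/\nu}\}\big),\tag{1.1}$$
where $\zeta_u$ bounds $\zeta$ along the run. The second algorithm of [14] imposes $\zeta\le\zeta_*$ as a safeguard. For constant $\zeta_*$ and $\tau=1/2$, its bound is $O(n^{1/2+1/(2\nu)})$.

The size of $\zeta_u$ was left open in [14]. If it were bounded, (1.1) would give the short-step complexity. The available estimate $\zeta_u\le R+1$ gives only $O(R^2)$, whatever the order. It was also conjectured there that the complexity becomes exponential, like that of the simplex method, as the neighborhood grows.

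We prove the following for monotone problems, fixed $\nu$ and $\beta$, large $n$, and $R\ge\beta\sqrt n$. Iterations are counted until the gap is halved.

1. For $R=\beta\sqrt n$ and every order, Zhao's algorithm can need $n^{3/5}/\ln^9n$ iterations from a central start. This also holds for two other standard step rules, with any targets that are at most a fixed fraction of the initial average product (Theorem 6.4).
2. Zhao's algorithm never needs more than $O(R^{3/2+1/(2\nu)})$ iterations (Theorem 4.2).
3. For $\nu=1$ and $R\le\exp(n/20)$, it can need $\Omega(R^2/\ln R)$ iterations, with $\zeta_u=\Omega(\sqrt{R/\ln R})$ (Theorem 7.1). For every order it can need $\Omega(R^{1/(2\nu)})$ iterations (Theorem 7.2). These results use noncentral starts, except when $R=\beta\sqrt n$ in Theorem 7.1.

The first result is the main one. Its exponent does not depend on the order, so the safeguard is more than a device of the analysis.

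The closest earlier lower bounds known to us concern linear programming. Todd and Ye [12] obtained $\Omega(n^{1/3})$ for long-step primal-dual algorithms. Deza, Nematollahi and Terlaky [4] obtained $\sqrt n$ up to logarithms for path following. Allamigeon, Benchimol, Gaubert and Joswig [2] obtained exponential bounds over a doubly exponential range of $\mu$. Our bounds apply to a single halving, which a short-step algorithm achieves in $O(\sqrt n)$ iterations from a central start. They do not cover algorithms that change the search direction [1], [11], or that recenter by other means [7].

Sections 2 and 3 give the notation and the algorithms, and Section 4 proves the upper bound. Section 5 constructs the problem for the main result and Section 6 analyses it. Section 7 treats the dependence on $R$, and Section 8 collects the results.

## 2. Notations

Products and powers of vectors are componentwise, $e$ is the vector of ones, and $\langle xs\rangle=x^Ts$ is the *gap*. The *product* of a coordinate is the corresponding component of $xs$. A superscript $+$ marks a value at the next iterate. We write $T_kg$ for the Taylor polynomial of degree $k$ of $g$ at $0$.

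The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the fixed parameters $\nu,\beta,\sigma,f$ introduced below. They may change from line to line.

## 3. The algorithms

The problem is to find $x,s\in\mathbb R^n$ with
$$s=Mx+q,\qquad \langle xs\rangle=0,\qquad x,s\ge0.\tag{LCP}$$
We assume that it is *monotone*, meaning $x^TMx\ge0$ for all $x$, and that it has a strictly feasible point.

Given such a point, with products $w=xs$, and a target $\mu$, define $z(\alpha)$ near $\alpha=0$ by
$$s(\alpha)=Mx(\alpha)+q,\qquad x(\alpha)s(\alpha)=w+\alpha(\mu e-w).\tag{3.1}$$
Put $\hat z=T_\nu z$ and $\hat w=\hat x\hat s$. Let $[0,\alpha_{\max})$ be the largest interval starting at $0$ on which $\hat z>0$. Steps in this interval are called *admissible*.

**Algorithm 3.1:** At iteration $k$, choose a target $\mu=\mu_k$ and move to $\hat z(\alpha)$, where $\alpha$ is given by one of these rules.

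- **(D)** $\alpha$ minimizes $\delta(\hat z(\alpha),\mu)$ over the admissible steps.
- **(B)** $\alpha$ minimizes $\sum_i(\hat w_i(\alpha)/\mu-\ln\hat w_i(\alpha))$ over the admissible steps.
- **(F)** $\alpha=\min\{1,f\alpha_{\max}\}$, for a fixed $f\in(0,1)$. #

Zhao's algorithm uses (D), with $\mu_k$ the smallest $\mu$ such that $\delta(z^{[k]},\mu)\le R$. We choose $\mu_0$ in this way too. Then $\delta(z^{[k]},\mu_k)=R$, and the targets do not increase. In the identity
$$\delta^2+2n=\langle xs\rangle/\mu+\mu\sum_i w_i^{-1},\tag{3.2}$$
the first term on the right is at least the second at this choice of $\mu$. Hence
$$\tfrac12(R^2+2n)\mu_k\le\langle x^{[k]}s^{[k]}\rangle\le(R^2+2n)\mu_k.\tag{3.3}$$

The next lemma describes the effect of a step on one coordinate.

**Lemma 3.2:** *Consider a coordinate with product $w$. Let $g(\alpha)$ be either of its two variables in (3.1), and put $G=g/g(0)$.*

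*(a) Suppose $G$ is holomorphic and $|G-1|\le\eta\le1/2$ on $|\alpha|\le\rho$. Let $0\le\alpha=O(\rho)$ and $\eta_\alpha=\eta\alpha/\rho$. Then the error $\hat w(\alpha)-w-\alpha(\mu-w)$, and $\alpha$ times its derivative, are both*
$$O\big(w\eta_\alpha^2+\alpha(w+\mu)\eta_\alpha\big).$$

*(b) Let $a$ be a positive multiple of $\alpha$. Suppose $G$ is holomorphic and $|G-(1-a)|\le\theta$ on $|a|\le c$, with $\theta$ small enough in terms of $c$ and $\nu$. Then every admissible step has $a<2$ and*
$$\hat w\le w\,(1-a^{\nu+1}/2)+C\alpha(w+\mu).$$

**Proof:** The other variable is $(w+\alpha(\mu-w))/g$. Therefore
$$\hat w=wE_\nu+\alpha(\mu-w)E_{\nu-1},\qquad E_k=T_\nu G\cdot T_k(1/G).$$
With subscripts denoting Taylor coefficients,
$$E_\nu-1=\sum_{1\le i,j\le\nu,\ i+j>\nu}G_i\,(1/G)_j\,\alpha^{i+j}.$$
Every term of $E_{\nu-1}-1$ contains at least one nonconstant coefficient. Cauchy's estimates now give (a).

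In (b), the coefficients of $G$ and $1/G$ in powers of $a$, up to degree $\nu$, differ by $O(\theta)$ from those of $1-a$ and $1/(1-a)$. Thus $T_\nu G$ is negative at $a=2$. For $0\le a\le2$ we have $E_\nu=1-a^{\nu+1}(1+O(\theta))$ and $E_{\nu-1}=O(1)$. #

## 4. An unconditional upper bound

A large $\zeta$ shortens the step that can be guaranteed, but it also makes $\delta$ fall faster. We combine the step length of [14, Section 6] with this second effect. Related estimates for the Newton direction appear in [10]. In this section $\zeta$ stands for $\max\{\zeta,1\}$.

**Lemma 4.1:** *If $\delta(z,\mu)=R$ exceeds a suitable constant, rule (D) decreases $\delta^2$ by at least*
$$c\,(R^2+\zeta^4)\,\zeta^{-(\nu-1)/\nu}R^{-(\nu+1)/\nu}.$$

**Proof:** Let $(x_k,s_k)$ be the Taylor coefficients in (3.1), and let $D=\mathrm{diag}(s/x)^{1/2}$. By [14, Lemma 4.3],
$$\max\{\|Dx_k\|_2,\|D^{-1}s_k\|_2\}\le4^k\mu^{1/2}\zeta^{k-1}R^k .$$
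Write $p=w/\mu$ and $\hat w/\mu=p+\alpha(e-p)+h(\alpha)$. For $\zeta R\alpha\le1$, the Cauchy–Schwarz inequality gives $\|h(\alpha)\|_1\le C\zeta^{\nu-1}(R\alpha)^{\nu+1}$.

Take $\tilde\alpha=c\,\zeta^{-(\nu-1)/\nu}R^{-(\nu+1)/\nu}$ with $c$ small. Since $\zeta\le2R$, we have $\zeta R\tilde\alpha\le1$ and $\tilde\alpha\le\zeta^{-2}/5$. Also $\|h(\alpha)\|_1\le\alpha/4$ on $[0,\tilde\alpha]$, so $\tilde\alpha$ is admissible.

Let $\tilde p=\hat w(\tilde\alpha)/\mu$ and $\psi(p)=p+1/p-2$, so that $\delta^2=\sum_i\psi(p_i)$. If $p_i\le1/2$, then $p_i+\tilde\alpha/4\le\tilde p_i\le5p_i/4$. Hence
$$\psi(p_i)-\psi(\tilde p_i)\ge c\tilde\alpha\,p_i^{-2},\qquad\text{where } p_i^{-2}\ge\psi(p_i).$$
If $p_i>1/2$, convexity gives $\psi(\tilde p_i)\le(1-\tilde\alpha)\psi(p_i)+16|h_i|$. The total decrease is at least $c\tilde\alpha(R^2+\zeta^4)-C\tilde\alpha$, which proves the lemma. #

**Theorem 4.2:** *Let $R\ge\beta\sqrt n$ exceed a suitable constant, and let $0<\epsilon<1$. Zhao's algorithm of order $\nu$ reduces the gap to $\epsilon$ times its initial value within $O(R^{3/2+1/(2\nu)}\ln(2/\epsilon))$ iterations.*

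**Proof:** Separating the cases $\zeta\le\sqrt R$ and $\zeta\ge\sqrt R$, we get
$$(R^2+\zeta^4)\,\zeta^{-(\nu-1)/\nu}\ge R^{2-(\nu-1)/(2\nu)}.$$
So each line search decreases $\delta^2$ by at least $cR^{1/2-1/(2\nu)}$. By (3.2),
$$\frac{\mu_{k+1}}{\mu_k}\le\frac{\delta(z^{[k+1]},\mu_k)^2+2n}{R^2+2n}\le1-cR^{-3/2-1/(2\nu)}.$$
Now use (3.3). #

## 5. A problem that is hard at every fixed order

The problem has four parts. A *clock* measures progress. A *chain* turns the clock into a succession of smooth ramps. *Guards* force short steps except in certain windows, where the step rule takes a long step. Each such step multiplies the products of a row of *hurdles* by a constant less than one. After many windows these products are so small that the algorithm can pass only a bounded number of hurdles per iteration.

### Nodes

A *node* with *input* $u$ is a coordinate with the equation $x-s=u$, where $u$ is an affine function of earlier variables. If its product is $w$, then
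$$x=\phi(u,w),\qquad s=\phi(-u,w),\qquad \phi(u,w)=\tfrac12\big(u+\sqrt{u^2+4w}\big).$$
This is the Chen–Harker–Kanzow–Smale function; see [3]. A sequence of nodes defines an (LCP) with a unit lower triangular matrix. It has exactly one strictly feasible point for each positive vector of products.

Let $g=\max\{x,s\}$, so that $g\ge|u|$, $g^2\ge w$ and $u^2+4w\ge g^2$. We use two elementary facts about complex arguments.

- **(N1)** If $u$ and $w$ move by at most $\eta g$ and $\eta g^2$, with $\eta\le1/16$, then $x$ and $s$ are holomorphic and move by at most $4\eta g$. Indeed, $u^2+4w$ moves by at most $7\eta g^2$.
- **(N2)** If $\operatorname{Re}u>0$ and $|w|\le|u|^2/8$, then $\phi(u,w)-u=\phi(-u,w)=O(|w/u|)$.

A node of *multiplicity* $W$ consists of $W$ coordinates, each with input $u/\sqrt W$. Its aggregates $X=\sum x_i/\sqrt W$ and $S=\sum s_i/\sqrt W$ satisfy $X-S=u$. For differences of solutions of the linear equations,
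$$\sum_i\Delta x_i\Delta s_i\ge\Delta X\,\Delta S.\tag{5.1}$$
Copies that start equal remain equal in Algorithm 3.1. If their common product is $w$, then $XS=Ww$.

### The construction

Fix $\sigma\in(0,1)$ and let $n$ be large. Put
$$\lambda=\lceil\ln n\rceil,\qquad m=\lfloor(n/\lambda^{12})^{1/5}\rfloor,\qquad J=\lambda m^2,\qquad L=\lambda^4\sqrt m,$$
$$P=\lambda^2,\qquad\theta=\lambda^{-2},\qquad\gamma=\lambda^{-5}.$$
Thus $L^2J^2\le n/\lambda^2$. Let $\mathcal C=\frac12+2\mathbb Z$ be the set of *window centers*. A small constant $\omega\le1/200$ will be fixed in Lemma 6.1.

**Clock.** There are $N$ nodes with input $0$. Put $t=1+J(1-\bar x)$, where $\bar x$ is the mean of their $x$-variables. If their common product is $v$, then $\bar x=\sqrt v$.

**Chain.** For $j=1,\dots,J$ there is a node of multiplicity $W=\theta^2L^2=m\lambda^4$, with aggregates $L\xi_j$, $Ly_j$ and input $L(\xi_{j-1}-1)$. Here $\xi_0=t$. Writing $w_j$ for the product of each copy, we have
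$$\xi_j-y_j=\xi_{j-1}-1,\qquad \xi_jy_j=\theta^2w_j.\tag{5.2}$$

We shall see that $y_j$ is close to the ramp $\bar y_j(t)=\min\{1,\max\{0,j-t\}\}$. A *signal* is a sum $F=\sum_{j\in I}\pm y_j$ over an interval $I$ of at most $2P+3$ indices. Its *nominal value* $\bar F(t)$ is the same sum of the $\bar y_j(t)$.

A *sink* with signal $F$, level $h$ and gain $A$ is a node with input $A(h-F)$. Its *distance* is $d=F-h$. No input depends on a sink. There are two kinds of sinks.

**Guards.** For $1\le j<J$, row $j$ has one guard for each $\ell\in\gamma\mathbb Z$ with $|\ell-j|\le0.6$ and $\operatorname{dist}(\ell,\mathcal C)\ge\omega$. The guard has signal $y_j+y_{j+1}$, level $j+1-\ell$ and gain $\sqrt m$. Its nominal distance is $\ell-t$ for $|t-j|\le1$, and is constant on either side of that interval.

**Hurdles.** Each positive multiple $j_0$ of $2P+4$ with $j_0+2P+4\le J$ starts an *episode*, with signal
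$$F=\sum_{i=1}^{2P}(-1)^{i+1}y_{j_0+i}+\sum_{i=2P+1}^{2P+3}y_{j_0+i}.$$
The nominal value is $3$ for $t\le j_0$. It then goes down to $2$ and back to $3$, at unit speed, $P$ times, and finally falls to $0$. During the oscillation, the window centers are exactly the midpoints of the descents. The episode has $m$ hurdles, with this signal, gain $\lambda^2$, and levels $1.4+i/(5m)$ for $0\le i<m$.

The chain and the sinks have $O(m^3\lambda^5)=o(n)$ coordinates. We choose $N$ to make the total equal to $n$. The starting point is the one with all products equal to $1$.

**Lemma 5.1:** *The problem is monotone.*

**Proof:** We bound the contributions to $\sum_i\Delta x_i\Delta s_i$. The clock contributes at least $N(\Delta t/J)^2\ge L^2(\Delta t)^2$.

By (5.2), $2\Delta\xi_j\Delta y_j=(\Delta\xi_j)^2+(\Delta y_j)^2-(\Delta\xi_{j-1})^2$. By (5.1), the chain therefore contributes at least
$$\tfrac12L^2\sum_j(\Delta y_j)^2-\tfrac12L^2(\Delta t)^2 .$$
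A sink contributes at least $-(\Delta u)^2/4$, and
$$\sum_{\rm sinks}(\Delta u)^2\le\big(8m/\gamma+m\lambda^4(2P+3)\big)\sum_j(\Delta y_j)^2\le L^2\sum_j(\Delta y_j)^2 .$$
The total is nonnegative. #

### The trajectory through an iterate

Until the end of Section 6, all targets lie in $(0,\sigma]$. Put $v_*=\max\{3/4,(1+\sigma)/2\}$. In the rest of this section we consider an iterate with
$$v_*\le v\le1,\qquad \tfrac12\le w_j\le2\quad(1\le j\le J).\tag{5.3}$$
Then $1\le t\le J/2$. Along (3.1) we have $t'(0)=J(v-\mu)/(2\sqrt v)\asymp J$. We use $b=t'(0)\alpha$ as the parameter, so that $t(b)=t+b+O(|b|^2/J)$ for bounded $b$.

Put $r=1$ if $\operatorname{dist}(t,\mathbb Z)\ge1/4$, and $r=\theta$ otherwise. Let $\kappa_j=1/(1+|j-t|)$. For a signal with index set $I$, let $\kappa=1/(1+\operatorname{dist}(t,I))$. Both are at least $1/J$. A signal is *descending* if $\bar F$ has slope $-1$ on $(t-\frac14,t+\frac14)$.

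**Lemma 5.2:** *On a disc $|b|\le cr$, the chain variables are holomorphic and the following hold, with constants independent of $\omega$.*

*(a) Every signal satisfies $F(0)=\bar F(t)+O(\theta)$ and $F(b)-F(0)=O(\kappa|b|)$.*

*(b) A descending signal satisfies $F(b)=F(0)-b+O(\theta|b|)$.*

*(c) The larger variable $g$ of chain node $j$ satisfies $g(b)/g(0)=1+O(\kappa_j|b|/r)$.*

**Proof:** Call $j$ *past* if $j\le t-\frac14$, *future* if $j\ge t+\frac14$, and *current* otherwise. There is one current index if $r=\theta$, and none if $r=1$. We write $\Delta$ for the change between $0$ and $b$.

For past $j$ and $|b|\le1/10$, induction using (5.2) and (N2) gives
$$y_j(b)=O\Big(\frac{\theta^2}{t-j}\Big),\qquad \xi_j(b)=t(b)-j+\sum_{i\le j}y_i(b).$$
The last sum is $O(\theta^2\ln J)=O(\theta)$. This keeps the real part of $\xi_{j-1}-1$ above $(t-j)/2$ for every past $j$, as the induction requires. By the Schwarz lemma, $\Delta y_j=O(\theta^2\kappa_j|b|)$ and $\Delta\xi_j=b+O(\theta|b|)$.

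At a current index, $\max\{\xi_j,y_j\}\ge\theta/2$, and $\xi_j,y_j$ are within $O(\theta)$ of the positive and negative parts of $t-j$. By (N1), both vary by $O(|b|)$ on $|b|\le c\theta$.

For future $j$ we have, inductively, $\operatorname{Re}(\xi_{j-1}-1)\le-1/8$. In that half-plane, $\phi(u,\theta^2w_j)$ and its derivatives in $u$ and $w_j$ are $O(\theta^2)$. Thus $\xi_j=O(\theta^2)$ and
$$|\Delta\xi_j|\le C\theta^2\big(|\Delta\xi_{j-1}|+|b|/J\big).$$
It follows that $\Delta\xi_j=O(\theta^2\kappa_j|b|)$.

Now use $y_j=1-\xi_{j-1}+\xi_j$, and call $j$ *active* if $t-\frac14<j<t+\frac54$. There are at most two active indices. An inactive $y_j$ is within $O(\theta^2)$ of $\bar y_j(t)$ and varies by $O(\theta^2\kappa_j|b|)$. An active one is within $O(\theta)$ and varies by $O(|b|)$. Since $P\theta^2=\theta$, we obtain (a).

The sum of the active $y_j$ telescopes to a constant, minus the last past $\xi$, plus the first future $\xi$. So it varies by $-b+O(\theta|b|)$. A descending signal contains every active index with a plus sign, which gives (b).

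For (c), note that $g\ge c/\kappa_j$ for past $j$, $g\ge\theta/2$ for current $j$, and $g\ge1/8$ for future $j$. #

By Cauchy's estimates, (a) and (b) also hold for the Taylor polynomial of $F$ whenever $b=O(r)$.

**Lemma 5.3:** *Consider a sink with product $w$, gain $A$, distance $d$ and larger variable $g$.*

*(a) Suppose $A|d|\ge1$. On $|b|\le c\min\{r,|d|\}$, the function $g$ is holomorphic and*
$$|g(b)/g(0)-1|\le C\big(A\kappa|b|/g(0)+|\alpha|\big)\le C\kappa|b|/|d|.$$
*A step with $b=O(\min\{r,|d|\})$ gives $w^+\le w(1+C\kappa^2b^2/d^2)+C\alpha$.*

*(b) Suppose the signal is descending, $0<d\le4r$, and $w+1/J\le\theta A^2d^2$. Then every admissible step satisfies $b<2d$ and*
$$w^+\le w\big(1-\tfrac12(b/d)^{\nu+1}+C\alpha\big)+C\alpha .$$

**Proof:** (a) Here $g(0)\ge A|d|\ge1$. The input moves by $O(A\kappa|b|)$, and the product moves by at most $|\alpha|(1+w)\le2|\alpha|g(0)^2$. Also $|d|\le4$ and $|\alpha|=O(\kappa|b|)$. Apply (N1) and Lemma 3.2(a).

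(b) On $|b|\le cd$, the product is $O(\theta A^2d^2)$. Lemma 5.2(b) and (N2) give $s(b)=A(d-b)+O(\theta Ad)$. Apply Lemma 3.2(b) with $a=b/d$. #

## 6. Complexity on this problem

We consider the steps taken before $v$ first falls below $v_*$. A step is a *window step* if it starts with $\operatorname{dist}(t,\mathcal C)<2\omega$. For such a step $r=1$.

**Lemma 6.1:** *If $\omega$ is a sufficiently small constant, the following hold for any sequence of admissible steps. Condition (5.3) holds at the start of each step. Window steps have $b\le10\omega$, and all other steps have $b\le4\gamma$.*

**Proof:** We use induction on the steps, with the additional claim that every guard with $d\ge\gamma$ has product at most $\lambda^C$. Since $\theta A^2\gamma^2=m\lambda^{-12}$, this claim supplies the product condition of Lemma 5.3(b).

*Step lengths.* Take the row $j$ nearest to $t$. Its signal is descending, and its distances are $\ell-t$ plus a common term $O(\theta)$. Outside the windows, the row contains a guard with $\gamma\le d<2\gamma$. For a window step, the first grid point $\ell\ge t+4\omega$ gives a guard with $3\omega\le d\le5\omega$. Lemma 5.3(b) gives both bounds on $b$.

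In particular, $b=O(r)$ and $t^+-t=(1+o(1))b$. So $v$ does not increase. Summing over the steps so far, we get $\sum\alpha=O(1)$, and $\sum\kappa_j^2b=O(1)$ for each $j$.

*Chain products.* The truncation error of $v$ is $O(\alpha^2)$, and $\alpha=O(\kappa_jb)$. Lemmas 3.2(a) and 5.2(c) give
$$|w_j^+-v^+|\le|w_j-v|+C(\kappa_jb/r)^2 .$$
The last terms sum to at most $C(\omega+\gamma/\theta^2)=C(\omega+1/\lambda)$, with $C$ independent of $\omega$. Fix $\omega$ so that this is at most $1/8$ for large $n$. This preserves (5.3).

*Guard products.* A guard in row $j$ has $d\ge0.05$ when $t\le j-0.7$, and $d<0$ when $t\ge j+0.7$. In between, its signal is descending and $d^+\le d-b/2$. Hence a guard with $d\ge\gamma$ had $d\ge\gamma$ at every earlier iterate.

Each of those steps had $b=O(d)$. This is clear if $b\le4\gamma$ or $d\ge0.05$, and otherwise follows from Lemma 5.3(b). So Lemma 5.3(a) applies. The sum of $\kappa^2b^2/d^2$ is $O(1)$ over the steps with $t\le j-0.7$. Over the others it is $O(\sum b/d)=O(\ln(1/\gamma))$. The product is therefore at most $\lambda^C$, with a constant that does not depend on the exponent in the induction hypothesis. #

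The step rule enters only through the next lemma.

**Lemma 6.2:** *Under each of the rules (D), (B) and (F), a step starting with $\operatorname{dist}(t,\mathcal C)\le\omega/2$ has $b\ge c$.*

**Proof:** At such an iterate $r=1$, and every sink has $|d|\ge\omega/4$. Take $\rho=c/J$ with $c$ small. For each non-clock coordinate $i$, let $\eta_i\le1/2$ be the largest relative change of its larger variable on $|\alpha|\le\rho$. Lemmas 5.2(c) and 5.3(a) give
$$\eta_i^2\le\chi_i+C\rho^2,\qquad w_i\eta_i^2\le\chi_i+C\rho^2w_i,$$
where $\chi_i=C\kappa_j^2$ for a copy of chain node $j$, and $\chi_i=CA^2\kappa^2$ for a sink. Thus
$$\sum_i\chi_i=O(W+m/\gamma+m\lambda^4)=O(L^2).$$

Let $0\le\alpha\le c'\rho$, with $c'$ a small constant. By Lemma 3.2(a),
$$\hat w_i=\big(w_i+\alpha(\mu-w_i)\big)\big(1+O(\eta_i\alpha/\rho)\big)\asymp w_i+\alpha\mu .$$
These steps are therefore admissible, which settles rule (F).

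For (D) and (B), put $p_i=\hat w_i/\mu$. These rules minimize $\sum_i\psi(p_i)$, with $\psi(p)=p+1/p$ and $\psi(p)=p-\ln p$ respectively. Lemma 3.2(a) gives
$$p_i'=\frac{1-p_i}{1-\alpha}+\varepsilon_i,\qquad|\varepsilon_i|\le Cp_i\eta_i/\rho .$$
When $p_i\ge2$, it gives the further bound $|\varepsilon_i|\le Cp_i(\eta_i^2/\rho+c')$.

For $p\le2$, both functions satisfy $(p\psi'(p))^2\le C\psi'(p)(p-1)$. Completing the square, we obtain for $p_i\le2$
$$\psi'(p_i)p_i'\le C\eta_i^2/\rho^2\le C(\chi_i/\rho^2+1).$$
For $p_i\ge2$, we have $0<\psi'(p_i)\le1$ and $\mu p_i\asymp w_i$. Hence
$$p_i'\le-p_i/2+C(c'+\rho)p_i+\frac{C\chi_i}{\mu\rho}\le\frac{C\chi_i}{\mu\rho}.$$

The non-clock coordinates therefore contribute at most $C(L^2J^2+n-N)/\mu=o(n)/\mu$ to the derivative of $\sum_i\psi(p_i)$. Each clock coordinate has $p_i\ge1+c$ and $p_i'\le-c/\mu$, so the clock contributes at most $-cn/\mu$. The sum is strictly decreasing on $[0,c'\rho]$, and every minimizer is at least $c'\rho$. #

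**Lemma 6.3:** *Under each of the three rules, every episode completed while $v\ge v_*$ takes at least $cm$ steps.*

**Proof:** Fix a hurdle of the episode, with product $w$, and put $t_1=j_0+2P+5/4$. While $t<t_1$, the hurdle has $0.1\le d\le4$. Each step satisfies $w^+\le e^{Q}w+C\alpha$, where $Q$ is given as follows.

- For a non-window step, Lemma 5.3(a) gives $Q=C\kappa^2\gamma b$. These terms sum to $O(\gamma P)=O(1)$.
- For a window step with $t<j_0$, it gives $Q=C\kappa^2b$. These terms sum to $O(1)$.
- For a window step with $j_0\le t<t_1$, the signal is descending. Provided $w=O(1)$, Lemma 5.3(b) applies because $\theta A^2=\lambda^2$. It gives $Q=C\alpha-cb^{\nu+1}$.

The positive parts of $Q$ have bounded sum. Thus $w=O(1)$ holds by induction.

Each of the $P$ descents of the oscillation contains a window step with $b\ge c$. Indeed, either an iterate lies within $\omega/2$ of its center and Lemma 6.2 applies, or one step crosses that whole interval. Also $\sum\alpha=O(P/J)$ over the episode. At the first iterate with $t\ge t_1$, we therefore have
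$$w\le Ce^{-cP}+CP/J=O(\lambda/m^2).\tag{6.1}$$

Let $h_0=1/(5m)$ be the spacing of the levels. While $t\ge t_1$ and the hurdle has $d\ge h_0$, we have $t\le t_1+0.4$. In this range $r=1$, the signal is descending, and there is no window. Moreover,
$$\theta A^2d^2\ge\lambda^2/(25m^2),$$
which is much larger than (6.1). So Lemma 5.3(b) applies, and inductively preserves $w=O(\lambda/m^2)$.

Since $b\le4\gamma$ here, some iterate has $1.5\le F\le1.6$. Whenever $1.4+h_0\le F\le1.6$, some hurdle has $h_0\le d<2h_0$. That hurdle forces $b\le4h_0$, so $F$ falls by at most $5h_0=1/m$ in the step. Bringing $F$ below $1.4+h_0$ therefore takes at least $m/10-1$ steps. #

**Theorem 6.4:** *Fix $\nu\ge1$ and $\sigma,f\in(0,1)$. For every sufficiently large $n$, there is a monotone (LCP) of dimension $n$ with the following property. Start Algorithm 3.1 of order $\nu$ at the point $xs=e$, with any targets $\mu_k\in(0,\sigma]$ and any of the rules (D), (B), (F). Then at least $n^{3/5}/\ln^9n$ iterations are needed to halve the gap.*

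*In particular, this holds for Zhao's algorithm with $R=\beta\sqrt n$, for every fixed $\beta>0$.*

**Proof:** While $v\ge v_*$, the gap is at least $3N/4>n/2$. Before $v$ falls below $v_*$, the clock passes through at least $cJ/P$ episodes. By Lemma 6.3, the number of steps is at least
$$cmJ/P=cm^3/\lambda\ge c\,n^{3/5}\lambda^{-41/5}.$$
In Zhao's algorithm, $\mu_k\le\mu_0$, and $\mu_0<1$ solves $\mu_0+1/\mu_0=2+\beta^2$. Take $\sigma=\mu_0$. #

**Remark:** For $\nu\ge6$ and constant $\zeta_*$, the safeguarded algorithm of [14] has exponent at most $7/12<3/5$. It is thus polynomially faster on this problem. Without the safeguard, (3.3) and (6.1) give $\zeta_u\ge n^{1/5}/\ln^3n$ at every fixed order.

## 7. Dependence on the radius

For $\nu=1$, a different problem gives a nearly sharp bound. It folds the clock repeatedly, in the manner of Murty's triangular example for pivoting methods [9]. Symbols introduced in this section are local to it.

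**Theorem 7.1:** *Let $\nu=1$, let $n$ be large, and let $\beta\sqrt n\le R\le\exp(n/20)$. There are a monotone (LCP) of dimension $n$ and a start with $\delta(z^{[0]},\mu_0)=R$, central if $R=\beta\sqrt n$, with the following properties.*

*(a) Any run with admissible steps, targets $\mu_k\le\mu_0$, and $\zeta(z^{[k]},\mu_k)\le cR/\ln R$ for all $k$ needs at least $cR^2/\ln R$ steps to halve the gap.*

*(b) Zhao's algorithm needs at least $cR^2/\ln R$ steps to halve the gap, and has $\zeta_u\ge c\sqrt{R/\ln R}$.*

**Proof:** Put $J=\lceil8\ln R\rceil$. Take $N=n-J$ clock nodes with input $0$ and product $v$, and let $r_0=\sum x_i/\sqrt N=\sqrt{Nv}$. For the other $J$ coordinates, write
$$r_j=(x_j+s_j)/2,\qquad y_j=(x_j-s_j)/2,\qquad w_j=r_j^2-y_j^2,$$
and impose $y_j=r_{j-1}-h_j$, with constants $h_j$ chosen below. Then $\Delta x_j\Delta s_j=(\Delta r_j)^2-(\Delta r_{j-1})^2$. These terms telescope, so the problem is monotone.

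Let $\mu_0=1$. Start with $w_j=\bar w>1$, where $\bar w+1/\bar w=2+\beta^2$, and choose $v_0\ge\bar w$ so that $\delta=R$. Then $Nv_0\asymp R^2$. Set
$$h_j=\tfrac12\big(\tfrac34\big)^{j-1}\sqrt{Nv_0},$$
so that $h_J\le1/R$.

Consider the steps that start with $v/v_0\ge\max\{3/4,(1+1/\bar w)/2\}$. At their starting points the gap has not been halved. Each has $-\Delta r_0\asymp\alpha R$. Thus $\sum\alpha\le C$, and leaving this range requires $\sum\alpha\ge c$. We need consider only the first $R^2$ such steps.

(a) Put $S=\sum_{j=1}^Jw_j$ and $\kappa_j=y_j/r_j\in(-1,1)$. The Newton equations give
$$\Delta r_j=\kappa_j\Delta r_{j-1}+\varepsilon_j,\qquad\varepsilon_j=\frac{\alpha(\mu-w_j)}{2r_j},$$
$$S^+=S+\alpha(J\mu-S)+(\Delta r_J)^2-(\Delta r_0)^2 .$$
Assume inductively that $S=O(J)$. Since $|\varepsilon_j|\le\alpha(\zeta+\sqrt S)/2$, the hypothesis on $\zeta$ gives $\sum_j|\varepsilon_j|\le|\Delta r_0|/12$.

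If some $|\kappa_j|\le2/3$, then $|\Delta r_J|\le\frac34|\Delta r_0|$.

Otherwise, induction from $0<r_0\le2h_1$ gives $|y_j|\le h_j$ and $r_j\le h_j/|\kappa_j|\le2h_{j+1}$. At the new point,
$$0<r_j^+=\kappa_jy_j^++(1-\kappa_j^2)r_j+\varepsilon_j .$$
If $|y_j^+|\le h_j+\sum_{i<j}|\varepsilon_i|$, it follows that $r_j^+\le h_j/|\kappa_j|+\sum_{i\le j}|\varepsilon_i|$. This gives the corresponding bound on $|y_{j+1}^+|$. By induction, $|\Delta r_J|\le\frac32h_J+|\Delta r_0|/12$.

In both cases,
$$S^+\le S+\alpha J-c\alpha^2R^2+5/R^2 .$$
Summation closes the induction on $S$ and gives $\sum\alpha^2\le CJ/R^2$. By the Cauchy–Schwarz inequality, reaching $\sum\alpha\ge c$ takes at least $cR^2/J$ steps.

(b) We verify the hypothesis of (a) inductively. By (3.3), $\mu\asymp1$. The estimates in (a) give $\alpha=O(\sqrt J/R)$ and $|\hat w_j'(\alpha)|\le C(J+\alpha R^2)$ at the current step.

The minimizer satisfies $\sum_i(1-\mu^2/(w_i^+)^2)\hat w_i'=0$, where the sum is over all coordinates. The clock's share lies between $-CR^2$ and $-cR^2$, while $\sum_{j=1}^J\hat w_j'=o(R^2)$. Therefore
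$$-\sum_{j=1}^J\frac{\hat w_j'}{(w_j^+)^2}\asymp R^2.\tag{7.1}$$

Since $\hat w_j$ is quadratic, $\alpha\hat w_j'=2\big(w_j^+-(1-\alpha/2)w_j\big)-\alpha\mu$. For $A,B>0$ we have $(A-B)/A^2\le1/B-1/A$. Putting $\Psi=\sum_j1/w_j$, we deduce from (7.1) that
$$\Psi^+\le\frac{\Psi}{1-\alpha/2}+\frac\alpha2\Big(CR^2-\frac{\mu(\Psi^+)^2}{J}\Big).$$
Thus either $\Psi^+\le C\sqrt JR$ or $\Psi^+\le\Psi/(1-\alpha/2)$. As $\sum\alpha\le C$, we get $\zeta^2=O(\sqrt JR)$ throughout, and (a) applies.

Among the resulting $cR^2/J$ steps, one has $\alpha\le CJ/R^2$. For that step, (7.1) gives $\min_jw_j^+\le CJ/R$. This proves the bound on $\zeta_u$. #

**Theorem 7.2:** *Fix $\nu\ge1$. Let $n\ge2$, and let $R\ge\beta\sqrt n$ exceed a suitable constant. There are a monotone (LCP) of dimension $n$ and a start from which Zhao's algorithm needs at least $cR^{1/(2\nu)}$ iterations to halve the gap.*

**Proof:** Take $n-1$ clock nodes, with aggregate $r_0$, and one node with input $-d$, where $d=r_0-h$. The problem is monotone, because the last coordinate contributes at least $-(\Delta r_0)^2/4$ to $\sum_i\Delta x_i\Delta s_i$.

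Start with $\mu_0=1$, last product $w=1/R$, and clock product $v_0>1$ chosen so that $\delta=R$. Choose $h$ so that initially $d=d_0=\Lambda/\sqrt R$, where $\Lambda$ is a large constant.

Suppose $d_0/2\le d\le d_0$ and $1/(2R)\le w\le2/R$. Then $\mu\asymp1$, and $a=|r_0'(0)|\alpha/d\asymp\alpha R/d$. By (N2), Lemma 3.2(b) applies to the last coordinate with $\theta=O(\Lambda^{-2})$. Hence $a<2$ and
$$w^+\le w(1-a^{\nu+1}/2)+C\alpha .$$
The clock's share of $\delta^2$ falls by at most $CR^2\alpha$. If $w^+<w$, the last coordinate's share rises by at least $cR^2(w-w^+)$. The line search does not increase $\delta$, so $w-w^+\le C\alpha$.

Consequently $|w^+-w|\le C\alpha$, and $a^{\nu+1}\le CR\alpha\le Cd_0a$. While $d\ge d_0/2$, we have $\sum\alpha=O(d_0/R)=o(1/R)$, so the assumption on $w$ persists. Each step lowers $d$ by at most $2ad_0$, and $a\le Cd_0^{1/\nu}$. Halving $d$ therefore takes at least $cR^{1/(2\nu)}$ steps, during which the gap changes by a factor $1+o(1)$. #

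**Remark:** For $R=\beta n^\tau$ and any fixed order, the worst-case exponent grows linearly with $\tau$. An exponential radius gives an exponential iteration count. This proves the conjecture of [14] in a quantitative form, for the noncentral starts that the algorithm permits.

## 8. Conclusion

Let $K_\nu(n)$ be the worst-case number of iterations that Zhao's algorithm of order $\nu$, with $R=\beta\sqrt n$, needs to halve the gap of a monotone (LCP) from a central start. Theorems 4.2, 6.4 and 7.1 give the following.

**Theorem 8.1:** *For fixed $\beta>0$ and $\nu\ge1$, and all sufficiently large $n$,*
$$\frac{n^{3/5}}{\ln^9n}\le K_\nu(n)\le Cn^{\frac34+\frac1{4\nu}},\qquad\qquad\frac{cn}{\ln n}\le K_1(n)\le Cn.\qquad\#$$

Every order above one thus improves polynomially on the worst case of the Newton direction, but no fixed order attains the short-step bound.

We have not determined the exact exponent for $\nu\ge2$, or the exact worst-case size of $\zeta_u$. The lower bounds do not cover orders that grow with $n$. They also use matrices that are not skew-symmetric, so they do not settle the corresponding questions for linear programming.
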